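# The Minimax Margin Attainable from Noisy Logistic Gradients on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic AdaGrad-Norm is known to approach the $\mathcal L^2$ max-margin direction of separable data under general unbiased noise, with best-iterate rate $o(1/\ln^{(1-\epsilon)/2}n)$. We determine how well an arbitrary algorithm can do in that noise model, in the worst case over data sets. The data are $N$ points in the unit ball with margin bounded below, and the algorithm sees $n$ logistic gradients with bounded additive noise. Suppose $n=N^\kappa$, with $\kappa>2$ fixed and $N\to\infty$. Then the largest fraction of the maximum margin that can be guaranteed, across all dimensions and margin bounds, is exactly
$$\cos(\pi/\kappa).$$
AdaGrad-Norm with fixed parameters guarantees at most $1-2/\kappa$. In every fixed dimension $d\ge2$, for a small enough fixed margin bound and $\ln^7n\le N\le\sqrt n$, the minimax direction error is $\Theta(\ln N/\ln n)$ and the minimax margin gap is $\Theta((\ln N/\ln n)^2)$. The lower bound hides one support vector by analytic continuation. The matching algorithm uses signed combinations of gradients taken along a ray.

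## 1 Introduction

On separable data, gradient descent (GD) on the logistic loss converges in direction to the hard-margin support vector machine (SVM) solution (Soudry et al., 2018). With a constant step size, this convergence is logarithmically slow. When gradients are exact, the slowness can be removed, since growing step sizes maximize the margin at a polynomial rate (Nacson et al., 2019a; Ji & Telgarsky, 2021).

The paper *The Implicit Bias of Stochastic AdaGrad-Norm on Separable Data*, cited below as [IB], studies the iteration
$$S_t=S_{t-1}+\|G_t\|^2,\qquad \theta_{t+1}=\theta_t-\frac{\alpha_0}{\sqrt{S_t}}G_t,\tag{1}$$
where $G_t$ is an unbiased estimate of the gradient. Its distinctive feature is the noise model. Mini-batch noise vanishes with the loss, whereas [IB] also admits bounded additive noise that never vanishes. In this model, Theorem 4.3 of [IB] bounds the direction error of the best of the first $n$ iterates by $o(1/\ln^{(1-\epsilon)/2}n)$ almost surely. That paper attributes the slow rate to the decreasing step size. This suggests the following question.

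*How close to the max-margin solution can any algorithm get with $n$ such gradients?*

We show that a quadratic improvement over AdaGrad-Norm is possible in the worst case, and that no further improvement is.

**Formulation of the guarantee** An algorithm may query any $n$ points adaptively and then outputs one vector. We measure the angle between this vector and the SVM solution, and the fraction of the maximum margin that it attains. Guarantees must hold uniformly over data sets with $N$ points in the unit ball and margin at least $\gamma$. Section 2 gives the definitions.

**Challenges in analyzing arbitrary algorithms** There are three obstacles.

(I) A lower bound cannot rely on gradients being small. They are small far inside the cone of separating vectors, but an algorithm may query outside this cone. The hard instances must have almost equal gradients on all of $\mathbb R^d$.

(II) Every data point has weight $1/N$, and averaging $n\gg N^2$ replies resolves much smaller effects. The gradient of a hidden support vector must therefore be cancelled very accurately, using other points of the same weight.

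(III) The logistic derivative decreases too slowly to separate one point of small margin from $N-1$ points of slightly larger margin. An optimal algorithm needs a sharper weight function, and it pays for that sharpness in variance.

**Related works** Nacson et al. (2019b) prove max-margin convergence for mini-batch SGD. Ji & Telgarsky (2021) prove a tight $\ln N/\ln n$ directional rate for exact constant-step GD with the exponential loss. Their upper bound is for generic data and depends on the gap between support vectors and the remaining points. Their lower bound concerns GD only. Kornowski & Shamir (2024) prove polynomial lower bounds for margin maximization with exact matrix–vector oracles. Hazan et al. (2014) prove stochastic lower bounds on the excess logistic loss. To our knowledge, no logarithmic lower bound on the margin or direction was known for all algorithms with noisy logistic gradients.

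Our tools have several sources. The closest analytic result is due to Brown & Grabovsky (2024). They show that extrapolating a completely monotone function from $[0,1]$ to $x_0>1$ has error exponent $\frac2\pi\arcsin(1/x_0)$. The same harmonic measure underlies our cosine; see also Demanet & Townsend (2019). Complex-analytic duality and moment matching are established methods in minimax estimation (Moitra & Saks, 2013; Polyanskiy et al., 2017; Wu & Yang, 2019). Our contour integral is a Carleman formula (Aizenberg, 1993), and Lemma A.1 is an elementary form of equal-weight quadrature (see Kane, 2015). The outer loop of our algorithm is the two-halfspace update of Li & Long (2002).

**Contributions** We prove a lower bound for all algorithms under one bounded additive noise law (Theorem 4.1). We also give an algorithm that works under any unbiased noise with bounded second moment, provided the margin is at least $1/\ln n$ (Theorem 4.2). Together they give the law $\cos(\pi/\kappa)$ and the minimax rates in the regimes stated in the abstract (Corollaries 4.1 and 4.2). Theorem 4.3 places AdaGrad-Norm on the same scale. With $n=N^\kappa$ and $N\to\infty$, its worst-case margin gap has order $1/\kappa$, while the optimal gap has order $1/\kappa^2$.

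The proofs rest on two constructions.

(I) We build equal-weight data sets whose max-margin directions differ, although their gradients are uniformly within $o(n^{-1/2})$ of each other.

(II) We build a signed mixture of rescaled logistic derivatives that is nonnegative everywhere, bounded beyond margin $1$, and exponentially large below it. This mixture turns noisy gradients into a separation oracle for the SVM problem.

## 2 Problem Formulation

Let $\{(x_i,y_i)\}_{i=1}^N$ be linearly separable, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{0,1\}$. Repeated points are allowed. Write $z_i=(2y_i-1)x_i$ and $s(u)=1/(1+e^u)$. The loss and its gradient are
$$g(\theta)=\frac1N\sum_{i=1}^N\ln(1+e^{-z_i^\top\theta}),\qquad -\nabla g(\theta)=\frac1N\sum_{i=1}^Ns(z_i^\top\theta)z_i .$$
In particular, $\|\nabla g\|\le1$.

The SVM solution $\theta^*$ minimizes $\|\theta\|$ subject to $z_i^\top\theta\ge1$ for all $i$. The maximum margin is $\gamma^*=1/\|\theta^*\|$. For $\gamma\in(0,1]$, let $\mathcal D(N,d,\gamma)$ be the class of such data sets with $\gamma^*\ge\gamma$.

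The *relative margin* and the *alignment* of $\theta\neq0$ are
$$r(\theta)=\frac{\max\{0,\min_iz_i^\top\theta\}}{\gamma^*\|\theta\|},\qquad c(\theta)=\frac{\theta^\top\theta^*}{\|\theta\|\|\theta^*\|}.$$
We set $r(0)=c(0)=0$. The *margin gap* is $1-r(\theta)$. The *direction error* is $\operatorname{err}(\theta)=\sqrt{2-2c(\theta)}$, which equals $\big\|\theta/\|\theta\|-\theta^*/\|\theta^*\|\big\|$ for $\theta\ne0$. Note that $\operatorname{err}^2\ge1-c^2$.

**Property 1.** *(i) If $v=\sum_iq_iz_i$ with $q_i\ge0$, and $W=\sum_iq_i$, then*
$$\gamma^*W\le v^\top\theta^*/\|\theta^*\|\le\|v\|\le W.$$
*(ii) If $r(\theta)>0$, then $r(\theta)\le c(\theta)$.*

Part (i) follows from the definitions. For (ii), the optimality conditions give $\theta^*=\sum_i\mu_iz_i$ with $\mu_i\ge0$ and $\sum_i\mu_i=\|\theta^*\|^2$. Hence $\theta^\top\theta^*\ge\|\theta^*\|^2\min_iz_i^\top\theta$.

**Remark 1.** The rate in [IB] concerns a fixed data set. Our hard data sets depend on $n$, so they limit uniform guarantees and do not exclude faster asymptotic rates on a fixed data set. We also evaluate a single output. A best-iterate criterion would be uninformative for arbitrary algorithms, which could visit a net of the sphere without using the data.

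## 3 Stochastic Gradient Setting

An algorithm chooses each query $\theta_t$ from earlier replies and its own randomness, and receives a reply $G_t$. After at most $n$ queries it outputs $\hat\theta$. It has no other access to the data. Let $\mathscr F_t$ denote the history up to and including the choice of $\theta_t$.

Our algorithm needs only the following condition.

**Assumption 3.1.** *For some $V>0$, we have $\mathbb E(G_t\mid\mathscr F_t)=\nabla g(\theta_t)$ and $\mathbb E(\|G_t\|^2\mid\mathscr F_t)\le V^2$.*

The model of [IB] requires a second moment of at most $M_0\|\nabla g\|^2+a$, together with bounded replies when the loss is small. It therefore implies Assumption 3.1 with $V^2=M_0+a$.

**Bounded additive noise** The lower bounds use one specific oracle. Fix any $\sigma>0$. The oracle $\mathcal O_\sigma$ returns $G_t=\nabla g(\theta_t)+\xi_t$. All coordinates of all the $\xi_t$ are independent copies of $\sigma U/\sqrt d$, where $U$ has density $\cos^2(\pi u/2)$ on $[-1,1]$. This noise is symmetric and satisfies $\|\xi_t\|\le\sigma$. Thus $\mathcal O_\sigma$ belongs to the model of [IB].

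**Mini-batch stochastic gradient** Mini-batch sampling satisfies Assumption 3.1 with $V=1$, so our algorithm applies to it. The lower bound does not. With batch size one, a query at zero reveals a data point, and $O(N\ln N)$ queries reveal all points with high probability. The barrier below comes from the wider noise model of [IB].

## 4 Main Results

We begin with the lower bound.

**Theorem 4.1.** *Fix $d\ge2$, $\varepsilon\in(0,1)$ and $\sigma>0$. Let $n\ge n_0(d,\varepsilon,\sigma)$ and $\ln^7n\le N\le\sqrt n$, and put*
$$\varphi_-=(1-\varepsilon)\,\pi\,\frac{\ln N-6\ln\ln n}{\ln n}.$$
*For every algorithm making $n$ queries to $\mathcal O_\sigma$, the class $\mathcal D(N,d,\varepsilon^2/(3\sqrt d))$ contains a data set on which*
$$\mathbb E\,c(\hat\theta)^2\le\cos\varphi_-+\frac{1-\cos\varphi_-}{d}+n^{-\varepsilon/7},\tag{2}$$
*and a data set on which*
$$\mathbb E\,r(\hat\theta)^2\le\cos^2\varphi_-+\frac{\sin^2\varphi_-}{d}+n^{-\varepsilon/7}.\tag{3}$$

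**Intuition of the theorem** Place data points on a ray, at positions $a\ge1$ in suitable units. Any query sees these points through a function $a\mapsto a\,s(xa)$ with $x\in\mathbb R$. Every such function is analytic in the right half-plane. The substitution $a=\cosh\zeta$ turns the half-plane into the strip $|\operatorname{Im}\zeta|<\pi/2$. Positions $a\ge1$ correspond to the real axis, and the shorter position $a=\cos\varphi$ corresponds to $i\varphi$.

A value at height $\varphi$ can be reproduced from real values using weights of total size about $e^{k\varphi}$, with error about $e^{k\varphi-k\pi/2}$. So $N\approx e^{k\varphi}$ points can imitate one point at $\cos\varphi$. After division by $N$, the gradients differ by about $e^{-k\pi/2}$. Detecting this difference takes $n\approx e^{k\pi}$ queries. Eliminating $k$ gives $\varphi\approx\pi\ln N/\ln n$.

*Proof Sketch.* The full proof is in Appendix B.6.

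**Step 1.** Cauchy's formula gives one signed measure that reproduces the value at $\cos\varphi$ for all queries at once.

**Step 2.** Level sets of Chebyshev polynomials convert this measure into a difference of two equal-weight point sets.

**Step 3.** We place one of these sets on each of $d$ rays. On one unknown ray, we substitute the other set and the hidden point. The replies reveal almost nothing about which ray was changed, and no output is good for all $d$ choices. $\square$

Next we describe an algorithm that matches the bound. Set
$$\ell=\ln n,\qquad k=\frac{\ell-26\ln\ell}{\pi},\qquad\tau=\ell^{-2},\qquad T=\lfloor4\ell^6\rfloor+1 .$$
Let $\lambda$ be the explicit signed measure of Lemma A.4 for this $k$, and let $C_0$ be the constant of that lemma. Write $\|\lambda\|$ for the total variation norm.

**Filtered gradient method** Start at $\theta=0$, repeat the following steps at most $T$ times, and output the final $\theta$.

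1. Draw $\lfloor n/T\rfloor$ independent scales $t$ from $|\lambda|/\|\lambda\|$. For each scale, query $t\theta$ and multiply the reply by $-\|\lambda\|\frac{d\lambda}{d|\lambda|}(t)$. Let $\hat v$ be the average of these vectors.
2. If $\|\hat v\|\le(C_0+3)/\tau$, stop.
3. Otherwise, replace $\theta$ by the point of least norm in
$$\{w:\ \theta^\top(w-\theta)\ge0,\ \ \hat v^\top(w-\theta)\ge\tau\|\hat v\|\}.\tag{4}$$
Stop if this set is empty.

The method does not need to know $N$, $\gamma^*$ or $V$.

**Theorem 4.2.** *There is a universal $n_0$ with the following property. Suppose that Assumption 3.1 holds, that $n\ge n_0$ and $\gamma^*\ge1/\ln n$, and that*
$$\varphi_+=\pi\,\frac{\ln N+17\ln\ln n}{\ln n}<\frac\pi2 .$$
*Then, in any dimension and with probability at least $1-V^2/\ln^3n$, the filtered gradient method satisfies*
$$r(\hat\theta)\,c(\hat\theta)\ge\cos\varphi_+ .$$
*On this event, both $r(\hat\theta)$ and $c(\hat\theta)^2$ are at least $\cos\varphi_+$.*

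Step 1 estimates $\frac1N\sum_i\Psi(z_i^\top\theta)z_i$ for a nonnegative weight $\Psi$ modeled on $1+\cosh(k\arccos u)$. This weight is bounded for $u\ge1$ and is at least $e^{k\varphi}$ for $u\le\cos\varphi$. A small estimate therefore certifies a margin for every data point, while a large estimate gives a valid cut. The proof is in Appendix B.7.

The two theorems agree in their leading constant.

**Corollary 4.1.** *Fix $\kappa>2$ and $\sigma>0$. Define*
$$\mathcal R_N(d,\gamma)=\sup_{\mathrm{algorithms}}\ \inf_{\mathcal D(N,d,\gamma)}\mathbb E\,r(\hat\theta),$$
*where the algorithms make $n=\lceil N^\kappa\rceil$ queries to $\mathcal O_\sigma$. Then*
$$\inf_{d,\gamma}\liminf_{N\to\infty}\mathcal R_N(d,\gamma)=\inf_{d,\gamma}\limsup_{N\to\infty}\mathcal R_N(d,\gamma)=\cos\frac\pi\kappa .$$
*The same identity holds with $c(\hat\theta)^2$ in place of $r(\hat\theta)$.*

They also determine the rates in each fixed dimension, including the plane.

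**Corollary 4.2.** *Fix $d\ge2$, $0<\gamma\le1/(12\sqrt d)$ and $\sigma>0$. Consider algorithms making $n$ queries to $\mathcal O_\sigma$. For large $n$, uniformly over $\ln^7n\le N\le\sqrt n$,*
$$\inf_{\mathrm{algorithms}}\ \sup_{\mathcal D(N,d,\gamma)}\big(\mathbb E\operatorname{err}(\hat\theta)^2\big)^{1/2}=\Theta\Big(\frac{\ln N}{\ln n}\Big),$$
$$\inf_{\mathrm{algorithms}}\ \sup_{\mathcal D(N,d,\gamma)}\mathbb E\big(1-r(\hat\theta)\big)=\Theta\Big(\frac{\ln^2N}{\ln^2n}\Big).$$

In particular, $\lceil\ln^7n\rceil$ points in the plane force a direction error of order $\ln\ln n/\ln n$ on every algorithm.

Finally, we evaluate AdaGrad-Norm by the same worst-case criterion.

**Theorem 4.3.** *Fix $\kappa>2$, $d\ge2$, $\theta_1\in\mathbb R^d$ and $\alpha_0,S_0,\sigma,\delta>0$. Run (1) with $\mathcal O_\sigma$ for $n=\lceil N^\kappa\rceil$ steps, and let $N\to\infty$.*

*(a) For every $\gamma\in(0,1]$ and every sequence of data sets in $\mathcal D(N,d,\gamma)$, with probability tending to one,*
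$$r(\theta_{n+1})\ge\frac{\kappa-2}{\kappa+2}-\delta .$$

*(b) For some $\gamma>0$, there are two sequences of data sets in $\mathcal D(N,d,\gamma)$ on which, respectively and with probability tending to one,*
$$c(\theta_{n+1})^2\le1-\frac2\kappa+\delta\qquad\text{and}\qquad r(\theta_{n+1})\le1-\frac2\kappa+\delta .$$

Here $1/\kappa\sim\ln N/\ln n$. In this regime, the worst-case direction error of AdaGrad-Norm therefore has order $\sqrt{\ln N/\ln n}$, with the exponent $1/2$ that appears in [IB]. Changing the algorithm raises this exponent to $1$, and Theorem 4.1 shows that it cannot be raised further.

## 5 Example

Suppose we want to guarantee a fraction $\rho$ of the maximum margin with $N^\kappa$ queries. By Corollary 4.1, the critical exponent is $\kappa=\pi/\arccos\rho$. By Theorem 4.3, the critical exponent for AdaGrad-Norm lies between $2/(1-\rho)$ and $2(1+\rho)/(1-\rho)$. The table evaluates these formulas.

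| Fraction $\rho$ | Optimal exponent | AdaGrad-Norm exponent |
|---|---|---|
| $0.5$ | $3$ | between $4$ and $6$ |
| $0.9$ | $\approx6.97$ | between $20$ and $38$ |
| $0.99$ | $\approx22.2$ | between $200$ and $398$ |

## 6 Conclusion

Under the persistent noise admitted by [IB], the replies themselves contain too little information for fast worst-case margin maximization. With $N^\kappa$ noisy logistic gradients and $\kappa>2$, the limiting worst-case fraction of the margin is $\cos(\pi/\kappa)$, and AdaGrad-Norm falls strictly short of it.

The lower bound uses the analyticity of the logistic loss, so we make no claim for general exponential-tail losses. The algorithm shows that the bound is attainable, but its constants are far from practical. The exact constant for a prescribed dimension and margin remains open.

## A Useful Lemmas

Sums over multisets count multiplicity. Constants denoted by $C$ or $C_R$ may change from line to line.

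**Lemma A.1.** *Let $\nu$ be a real signed measure on a compact interval $I$, with $\nu(I)=0$ and $\|\nu\|\le B$, where $B\ge1$. For every integer $K\ge1$, there are multisets $Y,Y'\subset I$ with $|Y|=|Y'|\le4BK^4$ such that*
$$\sum_{a\in Y}p(a)-\sum_{a\in Y'}p(a)=\int p\,d\nu$$
*for all polynomials $p$ of degree at most $K$.*

**Lemma A.2.** *Let $R>3$, $b'=(1-2/R)\pi/2$, $k\ge1$ and $1/k\le\varphi\le b'$. There are multisets $A\subset[1,R]$ and $A'\subset\{\cos\varphi\}\cup[1,R]$ such that $\cos\varphi\in A'$, $|A|=|A'|\le C_Rk^5e^{k\varphi}$, and*
$$\sup_{x\in\mathbb R}\Big|\sum_{a\in A}a\,s(xa)-\sum_{a\in A'}a\,s(xa)\Big|\le C_R\,e^{k(\varphi-b')}.$$
*The constant $C_R$ depends only on $R$.*

**Lemma A.3.** *Suppose two losses satisfy $\sup_\theta\|\nabla g(\theta)-\nabla\tilde g(\theta)\|\le\delta$. For any algorithm making $n$ queries to $\mathcal O_\sigma$, the two laws of its output are within total variation distance $C_{d,\sigma}\sqrt n\,\delta$.*

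**Lemma A.4.** *There is a universal constant $C_0$ such that, for every $k\ge2$, some signed measure $\lambda$ on $(0,\infty)$ has $\|\lambda\|\le C_0k^4e^{\pi k/2}$ and the following properties. The function $\Psi(u)=\int s(tu)\,d\lambda(t)$ satisfies:*

*(i) $\Psi(u)\ge0$ and $(u-1)\Psi(u)\le C_0$ for all $u\in\mathbb R$;*

*(ii) $\Psi(u)\ge e^{k\varphi}$ whenever $0\le\varphi\le\pi/2$ and $u\le\cos\varphi$.*

**Lemma A.5.** *Run (1) with $\mathcal O_\sigma$ and fixed $d$, $\theta_1$ and $\alpha_0,S_0,\sigma>0$. Put*
$$\eta_t=\frac{\alpha_0}{\sqrt{S_t}},\qquad\Gamma_t=\sum_{j=1}^t\eta_j,\qquad M_t=\sum_{j=1}^t\eta_j\xi_j,\qquad D=\|\theta_1\|+\eta_0+\max_{t\le n}\|M_t\|.$$
*Then $D=O_P(\sqrt{\ln n})$ and $\ln\Gamma_n=\frac12\ln n+O_P(1)$, uniformly over data sets.*

**Lemma A.6.** *(Bernstein; Theorem 8.2 in Trefethen (2013)) Let $h$ be analytic and bounded by $1$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\varrho>1$. Its Chebyshev truncation of degree $K$ approximates it on $[-1,1]$ within $2\varrho^{-K}/(\varrho-1)$.*

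## B Proofs of Lemmas and Theorems

### B.1 Proof of Lemma A.1

*Proof.* After an affine change of variable, $I=[-1,1]$. Let $T_l$ be the Chebyshev polynomials, and define the $m$-point multiset
$$Z_m(\omega)=\{\cos((\omega+2\pi j)/m):0\le j<m\}.$$
Summing roots of unity gives
$$\sum_{a\in Z_m(\omega)}T_l(a)=\begin{cases}m\cos(l\omega/m),&m\mid l,\\0,&m\nmid l.\end{cases}\tag{5}$$

Start with $Y$ and $Y'$ empty, and process $m=1,\dots,K$ in order. At stage $m$, put
$$e_m=\int T_m\,d\nu-\sum_YT_m+\sum_{Y'}T_m,\qquad q_m=\lceil|e_m|/m\rceil .$$
If $q_m>0$, choose $\omega$ with $\cos\omega=e_m/(mq_m)$. Add $q_m$ copies of $Z_m(\omega)$ to $Y$ and $q_m$ copies of $Z_m(\pi/2)$ to $Y'$. By (5), this matches the moment of $T_m$ and preserves the matches for $T_0,\dots,T_{m-1}$.

Let $P_m=mq_m$ be the number of points added to each multiset. By (5), an earlier stage $l$ affects $e_m$ only if $l\mid m$. Hence
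$$P_m\le B+m+2\sum_{l\mid m,\ l<m}P_l .$$
Since $\sum_{j\ge2}j^{-3}<1/4$ and $B+m\le2Bm^3$, induction gives $P_m\le4Bm^3$. Summing over $m\le K$ proves the size bound. $\square$

### B.2 Proof of Lemma A.2

*Proof.* Put $\rho=\cos\varphi$, $b=(1-1/R)\pi/2$ and $\Delta=e^{k(\varphi-b')}$. Let $\mathcal H$ be the class of functions that are analytic on $\operatorname{Re}a>0$, real on the positive axis, and bounded by $1$ on
$$\Sigma=\{a\ne0:\ |\arg a|\le b,\ |a|\le2R\}.$$

The function $|1+e^w|$ has a positive lower bound on the double sector $|\operatorname{Im}w|\le(\tan b)|\operatorname{Re}w|$. Indeed, it is at least $1-e^{-1}$ when $|\operatorname{Re}w|\ge1$, and it has no zero on the compact remainder. Therefore $a\mapsto a\,s(xa)/C_R$ belongs to $\mathcal H$ for every real $x$. It suffices to prove the estimate for all $h\in\mathcal H$.

**Step 1: a signed measure.** Let $L=\operatorname{arccosh}R$, and consider the rectangle of points $\zeta=t+iy$ with $|t|\le L$ and $0\le y\le b$. Since
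$$\cosh\zeta=\cosh t\cos y+i\sinh t\sin y,$$
the function $\cosh$ maps this rectangle into $\Sigma$. Put $\beta=\pi k/(2R)$ and
$$Q(\zeta)=\exp\big(ik(\zeta-i\varphi)-\beta(\cosh\zeta-\rho)\big).$$
The point $i\varphi$ is interior to the rectangle, and $Q(i\varphi)=1$. Cauchy's formula gives
$$h(\rho)=\frac1{2\pi i}\oint h(\cosh\zeta)\frac{Q(\zeta)}{\zeta-i\varphi}\,d\zeta .\tag{6}$$
We bound the integrand using
$$\ln|Q(t+iy)|=k(\varphi-y)-\beta(\cosh t\cos y-\rho).$$

- On the bottom side, $|Q|\le e^{k\varphi}$ and $|\zeta-i\varphi|\ge1/k$.
- On the top side, $|Q|\le e^{k(\varphi-b)+\beta}=\Delta$ and $|\zeta-i\varphi|\ge\pi/(2R)$.
- On the vertical sides, the inequality $\cos y\ge1-2y/\pi$ gives $ky+\beta R\cos y\ge k\pi/2$. Hence $|Q|\le\Delta$. Also $|\zeta-i\varphi|\ge L$.

Take real parts in (6). Since $h$ is real on $[1,R]$, the bottom side equals $\int h\,d\nu_0$ for a real signed measure $\nu_0$ on $[1,R]$ that does not depend on $h$. The bounds above give
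$$\|\nu_0\|\le C_Rke^{k\varphi},\qquad\Big|h(\rho)-\int h\,d\nu_0\Big|\le C_R\Delta .$$
Taking $h\equiv1$ shows that the total mass $m_0$ of $\nu_0$ satisfies $|m_0-1|\le C_R\Delta$. Thus $\nu=\nu_0-m_0\delta_1$ has mass zero, has norm at most $C_Rke^{k\varphi}$, and satisfies
$$\Big|h(\rho)-h(1)-\int h\,d\nu\Big|\le C_R\Delta\qquad(h\in\mathcal H).\tag{7}$$

**Step 2: equal weights.** The interval $[1,R]$ lies in the interior of $\Sigma$. By Lemma A.6, there is $c_R>0$ such that every $h\in\mathcal H$ is within $C_Re^{-c_RK}$, on $[1,R]$, of a polynomial of degree at most $K$.

Apply Lemma A.1 to $\nu$ with degree $K$. We obtain $|Y|=|Y'|\le C_RkK^4e^{k\varphi}$ and
$$\Big|\int h\,d\nu-\sum_Yh+\sum_{Y'}h\Big|\le C_R\,kK^4e^{k\varphi-c_RK}.$$
Choose $K=\lceil2k/c_R\rceil$. Since $b'<\pi/2<2$, the right side is at most $C_R\Delta$. Together with (7), this proves the lemma for $A=\{1\}\cup Y$ and $A'=\{\rho\}\cup Y'$. $\square$

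### B.3 Proof of Lemma A.3

*Proof.* Let $q$ be the density of the noise. The function $\sqrt q$ is Lipschitz on $\mathbb R^d$ and has compact support. Hence, for $C=C(d,\sigma)$ and every $u\in\mathbb R^d$,
$$\int\sqrt{q(x)q(x-u)}\,dx=1-\frac12\int\big(\sqrt{q(x)}-\sqrt{q(x-u)}\big)^2dx\ge1-C\|u\|^2 .$$
We may assume $Cn\delta^2\le1$, since otherwise the claim is trivial.

Condition on the algorithm's randomness. Each query is then a fixed function of earlier replies. Let $p$ and $\tilde p$ be the two joint densities of the replies. Integrating out $G_n,G_{n-1},\dots,G_1$ in turn gives
$$\int\sqrt{p\tilde p}\ge(1-C\delta^2)^n\ge1-Cn\delta^2 .$$
The total variation distance is at most $\big(1-(\int\sqrt{p\tilde p})^2\big)^{1/2}\le\sqrt{2Cn}\,\delta$. Passing to the output and averaging over the algorithm's randomness preserve this bound. $\square$

### B.4 Proof of Lemma A.4

*Proof.* All constants in this proof are universal.

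**Step 1: a mixture of exponentials.** Cosine maps the strip $|\operatorname{Re}\zeta|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, identifying only $\zeta$ and $-\zeta$. Since $\cosh(k\zeta)$ is even, the relation $J(\cos\zeta)=\cosh(k\zeta)$ defines an analytic function $J$ on this domain. On $[0,1]$ we have $J(u)=\cosh(k\arccos u)$. On $[1,\infty)$ we have $J(u)=\cos(k\operatorname{arccosh}u)$.

Suppose $u=\cos(x+iy)$ with $0\le x<\pi$ and $\operatorname{Re}u\ge-1/k$. Then $\cos x\ge-1/k$, so $x\le\pi/2+\pi/(2k)$. Consequently, $F_0(u)=(1+J(u))/(1+u)^2$ satisfies
$$|F_0(u)|\le\frac{Ce^{\pi k/2}}{|1+u|^2}\qquad(\operatorname{Re}u\ge-1/k).$$
For $u\ge0$, Cauchy's formula on this half-plane and Fubini's theorem give
$$F_0(u)=\frac1{2\pi}\int_{\mathbb R}\frac{F_0(-1/k+iy)}{u+1/k-iy}\,dy=\int_0^\infty e^{-tu}f(t)\,dt,$$
where
$$f(t)=\frac{e^{-t/k}}{2\pi}\int_{\mathbb R}F_0(-1/k+iy)e^{ity}\,dy .$$
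The function $f$ is real by conjugate symmetry. It satisfies $\|f\|_1\le B$, where $B=Cke^{\pi k/2}$ with $C\ge1$.

Put $F(u)=e^{-u}F_0(u)=\int_0^\infty e^{-(t+1)u}f(t)\,dt$ for $u\ge0$. The formulas for $J$ give
$$F\ge0,\qquad F(u)\le e^{-u}\ \ (u\ge1),\qquad F(u)\ge\frac{e^{k\varphi}}{8e}\ \ (0\le u\le\cos\varphi).\tag{8}$$

**Step 2: from exponentials to logistic derivatives.** Define numbers $b_m$ recursively by
$$\sum_{m\mid q}(-1)^{q/m-1}b_m=\mathbf 1\{q=1\}.$$
Since $\sum_{j\ge2}j^{-2}<1$, induction gives $|b_m|\le m^2$. For $x>0$ we have $s(x)=\sum_{j\ge1}(-1)^{j-1}e^{-jx}$. Rearranging an absolutely convergent double series yields $e^{-x}=\sum_{m\ge1}b_ms(mx)$.

Let $M=\lceil2k\rceil$ and $E(x)=\sum_{m\le M}b_ms(mx)$. Then $|E|\le M^3$ on $\mathbb R$. Moreover, for some $C'\ge1$,
$$|E(x)-e^{-x}|\le C'M^3e^{-Mx}\qquad(x\ge0).\tag{9}$$
For $x\le1/M$, this follows from $|E|\le M^3$. For $x>1/M$, the omitted tail is at most $e^{-Mx}\sum_{j\ge1}(M+j)^2e^{-j/M}\le CM^3e^{-Mx}$.

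**Step 3: restoring positivity.** Put $\Lambda=4C'M^3B$ and
$$\Psi(u)=8e\Big(\int_0^\infty E((t+1)u)f(t)\,dt+\Lambda\,s(Mu)\Big).$$
This formula represents $\Psi$ as $\int s(tu)\,d\lambda(t)$, with $\|\lambda\|\le8e(M^3B+\Lambda)\le Ck^4e^{\pi k/2}$.

For $u<0$, we have $s(Mu)\ge1/2$. Hence $\Psi(u)\ge8e(\Lambda/2-M^3B)\ge e^{\pi k/2}$.

For $u\ge0$, we have $e^{-Mu}/2\le s(Mu)\le e^{-Mu}$. Hence (9) gives
$$F(u)\le\frac{\Psi(u)}{8e}\le F(u)+2\Lambda e^{-Mu}.$$
These bounds and (8) prove nonnegativity and (ii).

Finally, $\Lambda e^{-M}\le Ck^4e^{(\pi/2-2)k}\le C$. So $\Psi(u)\le Ce^{-(u-1)}$ for $u\ge1$, which completes (i). $\square$

### B.5 Proof of Lemma A.5

*Proof.* The variables $\|G_t\|^2$ lie in $[0,(1+\sigma)^2]$. Their conditional means are at least $\mu=\mathbb E\|\xi_1\|^2>0$. Azuma's inequality gives $\mathbb P(S_t\le\mu t/2)\le e^{-t/C}$. Since $S_t\ge S_0$, it follows that $\mathbb E\eta_t^2\le C/(t+1)$.

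Thus $\mathbb E\Gamma_n\le C\sqrt n$. The bound $S_t\le S_0+t(1+\sigma)^2$ also gives $\Gamma_n\ge\sqrt n/C$. This proves the claim about $\Gamma_n$.

Next, write
$$M_t=\sum_{j\le t}\eta_{j-1}\xi_j-\sum_{j\le t}(\eta_{j-1}-\eta_j)\xi_j .$$
The second sum has norm at most $\sigma\eta_0$. The first is a martingale whose second moment at time $n$ is $O(\ln n)$. Doob's inequality proves the claim about $D$. None of the constants depends on the data. $\square$

### B.6 Proof of Theorem 4.1

*Proof.* Constants may depend on $d,\varepsilon,\sigma$. Set
$$R=\frac3\varepsilon,\qquad k=\frac{\ln n}{(1-\varepsilon)\pi},\qquad\varphi=\varphi_-,\qquad\rho=\cos\varphi .$$
Then $e^{k\varphi}=N/\ln^6n\ge\ln n$ and $\varphi\le(1-\varepsilon)\pi/2$. So Lemma A.2 applies for large $n$, with $b'=(1-2\varepsilon/3)\pi/2$. Its multisets satisfy $d|A|\le Ck^5N/\ln^6n\le N$. We also have $\rho\ge\sin(\varepsilon\pi/2)\ge\varepsilon$.

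**The data sets.** For $p\in\{0,\rho\}$, choose unit vectors $v_1,\dots,v_d\in\mathbb R^d$ with $v_i^\top v_j=p$ for $i\ne j$. They exist because this Gram matrix is positive definite.

The reference data set $Z_0$ consists of the signed points $av_i/R$ for $a\in A$ and $1\le i\le d$, padded to size $N$ with copies of $v_1$. For $1\le j\le d$, form $Z_j$ by replacing $A$ with $A'$ on ray $j$. Write $g_j,c_j,r_j,\gamma_j^*$ and $\mathbb E_j$ for the quantities associated with $Z_j$.

**Indistinguishability.** For any $\theta$, apply Lemma A.2 with $x=v_j^\top\theta/R$. This gives
$$\|\nabla g_j(\theta)-\nabla g_0(\theta)\|\le\frac{Ce^{k(\varphi-b')}}{N}\le Ce^{-kb'}\le Cn^{-1/2-\varepsilon/6}.$$
By Lemma A.3, for large $n$ and every measurable $f$ with values in $[0,1]$,
$$\mathbb E_jf(\hat\theta)\le\mathbb E_0f(\hat\theta)+n^{-\varepsilon/7}.\tag{10}$$

**The direction.** Take $p=\rho$. Every point $z$ of $Z_j$ satisfies $z^\top v_j\ge\rho/R$, and $Z_j$ contains $\rho v_j/R$. Its max-margin direction is therefore $v_j$, and $\gamma_j^*=\rho/R\ge\varepsilon^2/3$.

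The largest eigenvalue of the Gram matrix is $1+(d-1)\rho$. Hence, for every $\theta$,
$$\frac1d\sum_{j=1}^dc_j(\theta)^2\le\frac{1+(d-1)\rho}{d}.$$
Take expectations under $Z_0$ and use (10). At least one $Z_j$ satisfies (2).

**The margin.** Take $p=0$. The vector $R(v_j/\rho+\sum_{i\ne j}v_i)$ satisfies the SVM constraints of $Z_j$. Thus
$$\frac1{\gamma_j^*}\le R\sqrt{d-1+\rho^{-2}}\le\frac{3\sqrt d}{\varepsilon^2}.$$
For a unit vector $\theta$, the hidden point $\rho v_j/R$ gives
$$r_j(\theta)^2\le\Big(\frac{\rho\,v_j^\top\theta}{R\gamma_j^*}\Big)^2\le\big(1+(d-1)\rho^2\big)(v_j^\top\theta)^2 .$$
The $v_j$ are orthonormal, so the average over $j$ is at most $(1+(d-1)\rho^2)/d$. By (10), at least one $Z_j$ satisfies (3). $\square$

### B.7 Proof of Theorem 4.2

*Proof.* In a round with current point $\theta$, put
$$u_i=z_i^\top\theta,\qquad v=\frac1N\sum_i\Psi(u_i)z_i,\qquad W=\frac1N\sum_i\Psi(u_i).$$

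**Step 1: estimation.** We have $v=-\int\nabla g(t\theta)\,d\lambda(t)$. Given the history before its scale is drawn, each vector in the average has mean $v$ and second moment at most $\|\lambda\|^2V^2$. Thus
$$\mathbb E\|\hat v-v\|^2\le\frac{\|\lambda\|^2V^2}{\lfloor n/T\rfloor}.$$
By Markov's inequality and a union bound, the probability that some round has $\|\hat v-v\|>1/\ell$ is at most
$$\frac{T\ell^2\|\lambda\|^2V^2}{\lfloor n/T\rfloor}\le CV^2\ell^{14}k^8\,\frac{e^{\pi k}}n\le\frac{CV^2}{\ell^4}\le\frac{V^2}{\ell^3}.$$
From now on, assume that no round has such an error.

**Step 2: every cut is valid.** Let $\bar\theta=(1+2\tau)\theta^*$. For large $n$, we have $\|\bar\theta\|\le2\ell$. We prove by induction that
$$\theta^\top(\bar\theta-\theta)\ge0.\tag{11}$$
This holds at $\theta=0$. Whenever it holds, both $\|\theta\|$ and $\|\bar\theta-\theta\|$ are at most $\|\bar\theta\|\le2\ell$.

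By Lemma A.4(i) and Property 1,
$$v^\top(\bar\theta-\theta)\ge\frac1N\sum_i\Psi(u_i)(1+2\tau-u_i)\ge2\tau W-C_0\ge2\tau\|v\|-C_0 .$$
Replacing $v$ by $\hat v$ gives
$$\hat v^\top(\bar\theta-\theta)\ge2\tau\|\hat v\|-C_0-3.$$
If the stopping test is not met, the right side is at least $\tau\|\hat v\|$. Then $\bar\theta$ belongs to the convex set (4). The least-norm point $\theta^+$ of this set therefore exists and satisfies (11).

The two constraints in (4) also give
$$\|\theta^+\|^2\ge\|\theta\|^2+\|\theta^+-\theta\|^2\ge\|\theta\|^2+\tau^2 .$$
Since $T\tau^2>4\ell^2$, there cannot be $T$ updates. So the stopping test is met in some round.

**Step 3: stopping certifies the margin.** In that round, Property 1 gives
$$W\le\frac{\|v\|}{\gamma^*}\le(C_0+3)\ell^3+1<(C_0+4)\ell^3 .$$
Define $\varphi$ by $e^{k\varphi}=(C_0+4)N\ell^3$. Then $\Psi(u_i)\le NW<e^{k\varphi}$ for every $i$.

Because $\varphi_+<\pi/2$, for large $n$ we have
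$$k(\varphi_+-2/\ell)\ge\ln N+17\ln\ell-13\ln\ell-1\ge k\varphi .$$
Thus $\varphi+2/\ell\le\varphi_+$. Lemma A.4(ii) now shows that $u_i>\cos\varphi>0$ for every $i$.

Inequality (11) says that $\gamma^*\|\theta\|\le(1+2\tau)c(\theta)$. Using $\sec x\ge1+x^2/2$ on $[0,\pi/2)$, we conclude that
$$r(\theta)c(\theta)\ge\frac{\cos\varphi}{1+2\tau}\ge\cos\varphi\cos(2/\ell)\ge\cos(\varphi+2/\ell)\ge\cos\varphi_+ .$$
The last assertion of the theorem follows from $0<r\le c\le1$. $\square$

### B.8 Proofs of Corollaries 4.1 and 4.2

*Proof.* For Corollary 4.1, note that $\varphi_+\to\pi/\kappa<\pi/2$. For each fixed $d$ and $\gamma$, Theorem 4.2 gives a lower limit of at least $\cos(\pi/\kappa)$. In the other direction, $\varphi_-\to(1-\varepsilon)\pi/\kappa$. Apply (2) for the alignment, and apply (3) with Jensen's inequality for the margin. Then let $d\to\infty$ and $\varepsilon\to0$.

For Corollary 4.2, write $x=\ln N/\ln n$, so that $x\ge1/\ln n$. Take $\varepsilon=1/2$ in Theorem 4.1. Since $N\ge\ln^7n$, we have $\pi x/14\le\varphi_-\le\pi/4$. The term $n^{-1/14}$ is $o(x^2)$. The lower bounds now follow from (2) and (3), using $\operatorname{err}^2\ge1-c^2$ and $1-r\ge(1-r^2)/2$.

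For the upper bounds, note that $\varphi_+\le4\pi x$. If $x\ge1/8$, the bounds are trivial. Otherwise, Theorem 4.2 gives $1-c\le1-r\le\varphi_+^2/2$ outside an event of probability $O(\ln^{-3}n)=o(x^2)$. $\square$

### B.9 Proof of Theorem 4.3

We use the notation of Lemma A.5. The gradient-flow estimates in (a) follow standard arguments (Ji & Telgarsky, 2018; 2021). The use of one exceptional point in (b) follows the example of Ji & Telgarsky (2021).

*Proof of (a).*

**Step 1: gradient flow.** Let $\dot w=-\nabla g(w)$ with $w(0)=0$. By convexity, and because $g(w(t))$ is nonincreasing, every $y\in\mathbb R^d$ satisfies
$$\|w(t)-y\|^2+2t\,g(w(t))\le\|y\|^2+2t\,g(y).$$
For $t\ge1$, take $y=(\ln t)\theta^*$, so that $g(y)\le1/t$. We obtain
$$\gamma^*\|w(t)\|\le2\ln t+2,\qquad g(w(t))\le\frac{2+\gamma^{-2}\ln^2t}{2t}.\tag{12}$$

Put $t_0=N\ln^3N$ and $H(t)=-\ln(Ng(w(t)))$. By (12), $H(t_0)\to\infty$. For $t\ge t_0$, each individual loss $L_i=\ln(1+e^{-z_i^\top w})$ is at most $e^{-H(t)}=o(1)$. Hence
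$$s(z_i^\top w)=1-e^{-L_i}\ge(1-o(1))L_i .$$
Property 1 gives $\|\nabla g\|\ge(1-o(1))\gamma^*g$. Therefore
$$\dot H=\|\dot w\|^2/g\ge(1-o(1))\gamma^*\|\dot w\|.$$
Integrating from $t_0$ and using (12) yields
$$\gamma^*\|w(t)\|\le(1+o(1))\big(2\ln N+H(t)\big).$$
Also $e^{-z_i^\top w}=e^{L_i}-1\le2e^{-H}$, so $\min_iz_i^\top w\ge H-\ln2$.

By Lemma A.5, $\Gamma_n\ge t_0$ with probability tending to one. By (12), $H(\Gamma_n)\ge(\kappa/2-1-o_P(1))\ln N$. Writing $\bar w=w(\Gamma_n)$, we conclude that
$$r(\bar w)\ge\frac{\kappa-2}{\kappa+2}-o_P(1),\qquad\frac D{\|\bar w\|}=o_P(1).\tag{13}$$

**Step 2: comparison with the iterates.** Define a continuous path by $p(0)=0$ and $\dot p=-\nabla g(\theta_j)$ on $(\Gamma_{j-1},\Gamma_j)$. Since $\theta_j=\theta_1+p(\Gamma_{j-1})-M_{j-1}$, we have $\|p-\theta_j\|\le D$ on that interval. Likewise, $\|p(\Gamma_n)-\theta_{n+1}\|\le D$.

Monotonicity of $\nabla g$ gives $(\theta_j-w)^\top(\dot p-\dot w)\le0$. Thus
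$$\frac12\frac d{dt}\|p-w\|^2\le D(\|\dot p\|+\|\dot w\|).$$
Both velocities are nonnegative combinations of the $z_i$. By Property 1, the length of each path is at most the norm of its endpoint divided by $\gamma$. So $X=\|p(\Gamma_n)-\bar w\|$ satisfies
$$X^2\le\frac{2D}\gamma\big(2\|\bar w\|+X\big).$$
Together with (13), this gives $\|\theta_{n+1}-\bar w\|=o_P(\|\bar w\|)$. The function $r$ is $1/\gamma$-Lipschitz on the unit sphere, which proves (a). $\square$

*Proof of (b).* Fix $\rho\in(1-2/\kappa,1)$ and $h\ge\sqrt{\rho(1-\rho)}$. Let $b=(1+h^2)^{-1/2}$. Use $N-1$ copies of $z=be_1$ and one copy of $z'=b(\rho e_1+he_2)$. The margin is at least $b\rho$, independently of $N$.

The iterates have the form $\theta_{t+1}=\theta_1+A_tz+B_tz'-M_t$, where
$$A_t=\frac{N-1}N\sum_{j\le t}\eta_js(z^\top\theta_j),\qquad B_t=\frac1N\sum_{j\le t}\eta_js(z'^\top\theta_j).$$

Put $a_t=b^2A_t$. Since $z^\top z'>0$, we have $z^\top\theta_t\ge a_{t-1}-D$. Hence
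$$0\le a_t-a_{t-1}\le\eta_t\min\{1,e^{D-a_{t-1}}\}.$$
It follows that $e^{a_t}-e^{a_{t-1}}\le e^{a_t}(a_t-a_{t-1})\le e^{2D}\eta_t$. Summing gives
$$a_n\le\ln(1+e^{2D}\Gamma_n)=\big(\tfrac12+o_P(1)\big)\ln n .$$

Next, $(z-z')^\top z'\le0$ by the choice of $h$. So $(z-z')^\top\theta_t\le(1-\rho)a_n+2D$ for $t\le n$. The function $\ln s$ is decreasing and $1$-Lipschitz. Therefore
$$B_n\le\frac{A_n}{N-1}e^{(1-\rho)a_n+2D}\le n^{(1-\rho)/2-1/\kappa+o_P(1)}=o_P(1).$$

Finally, $z^\top\theta_t\le A_n+B_n+D$ gives $A_n\ge\frac14\Gamma_ne^{-A_n-B_n-D}$. Thus $A_n\ge(\frac12-o_P(1))\ln n$. Since $D=O_P(\sqrt{\ln n})$, we conclude that $\theta_{n+1}/\|\theta_{n+1}\|\to e_1$ in probability.

It remains to choose $h$. If $h^2=\rho(1-\rho)$, then $z^\top z'=\|z'\|^2$. In this case $\theta^*$ is parallel to $z'$, and $c(e_1)^2=\rho$.

For any admissible $h$, the vector $(e_1+(1-\rho)e_2/h)/b$ satisfies the SVM constraints. Hence
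$$r(e_1)=b\rho/\gamma^*\le\rho\sqrt{1+h^{-2}}.$$
Choose $\rho$ close enough to $1-2/\kappa$. Use $h^2=\rho(1-\rho)$ for the first sequence of data sets and a large enough fixed $h$ for the second. This proves (b). $\square$
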